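# The Least Possible Delay in Block-Structured Supermarket Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a supermarket model, each customer samples $d$ of $N$ first-come-first-served servers and joins the shortest sampled queue, with ties broken at random. If the input may be any Markovian arrival process (MAP) and the service time any phase-type (PH) distribution, how small can the mean waiting time be at a given load? For one server, Rolski's proof of Ross's conjecture shows that Markov modulation of a Poisson input never helps.

We answer the question as $N\to\infty$, for every fixed $d\ge2$ and every load $\rho\in(0,1)$. (1) The mean waiting time is at least $w_*-O(1/N)$, where $w_*$ is given by a delay differential equation. The bound is uniform over stationary inputs, service distributions of mean one, and rules for choosing among the sampled servers that do not see the size of the arriving customer. (2) Explicit supermarket models with Markov-modulated input and Erlang service approach $w_*$. (3) A sequence of supermarket models can approach $w_*$ only if its service times become constant and its input concentrates in instantaneous bursts, one service time apart. Hence Ross's inequality fails in large supermarket models at every load: one bursty model beats all models with Poisson input and PH service. If $d\rho^d\to0$ after $N\to\infty$, bursts reduce the least mean waiting time by a factor of at least $(1-o(1))(d+1)/2$.

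## 1 Introduction

The supermarket model is the standard model of randomized load balancing. For Poisson input and exponential service, Vvedenskaya, Dobrushin and Karpelevich [16] and Mitzenmacher [12] showed that the fraction of servers with at least $k$ customers tends to $\rho^{(d^k-1)/(d-1)}$ as $N\to\infty$. Li and Lui [11] introduced the block-structured version, with MAP input and PH service, and asked how these two ingredients affect performance. Their Theorem 5 asserts the same formula for all of them. We ask instead which input and which service distribution are best.

For Poisson input, much is known about other service distributions. Mitzenmacher [12] studied constant service times through Erlang stages. Bramson, Lu and Prabhakar [4] proved asymptotic independence of the queues under a decreasing hazard rate or a small load. They also proved it at all subcritical loads for the rule LL($d$), which joins the sampled server with the least work. Hellemans and Van Houdt [8] derived the equation for the limiting LL($d$) workload, and that equation supplies the constant in our theorems. Gamarnik, Tsitsiklis and Zubeldia [7] showed that delay stays bounded away from zero for symmetric dispatchers with limited memory and communication.

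Less is known about other inputs. Ross [14] conjectured, and Rolski [13] proved, that a constant intensity minimizes the mean delay of a single-server queue among doubly stochastic Poisson inputs of the same rate. Heyman [9] gave a case of equality and disproved the analogous statement for loss probabilities. Shmalo [15] recently disproved Ross's second conjecture, which concerns the speed of the modulation. In load balancing, Hurtado-Lange and Grosof [10] treat Markov-modulated shortest-queue systems in heavy traffic. Berenbrink et al. [3] bound the maximum load when batches are routed on information that is not updated within a batch. We know of no earlier sharp bound on the delay of $d$-choice systems over a class of non-Poisson inputs.

This paper makes three contributions. The first is such a bound: up to $O(1/N)$, no stationary input and no size-blind rule does better than the limit of LL($d$) with Poisson input. As in Rolski's proof, the input is averaged out by Jensen's inequality. What makes this possible here is a recursion over the customers counted backwards from a fixed time, which satisfies a maximum principle. The second contribution is that the shortest-queue rule, which does not observe workloads, approaches the bound for constant service when its input is suitably bursty. This determines the limiting infimum over all block-structured models. The third is that such bursts are necessary, so Poisson input is strictly suboptimal at every load. No asymptotic independence is assumed anywhere.

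Section 2 describes the models. Section 3 gives the lower bound, Section 4 the models that approach it, and Section 5 the form that near-optimal models must take. Section 6 estimates the gain over Poisson input, and Section 7 lists open questions. Appendices A, B and C prove Theorems 1, 2 and 3.

## 2 Supermarket Model Description

This section defines the block-structured models and then a wider class to which the lower bound applies. Throughout, $d\ge2$ and $\rho\in(0,1)$ are fixed, the mean service time is one, and the total arrival rate is $N\rho$.

### 2.1 Block-structured models

**Input.** Customers arrive according to a MAP with descriptor $(C,D)$, where $C+D$ is irreducible. The descriptor may depend on $N$ in any way, so the scaled MAPs of [11] are included. When $D$ is diagonal, the input is a Markov-modulated Poisson process (MMPP).

**Service.** Each of the $N$ servers works first-come-first-served. Service times are i.i.d. with a PH distribution.

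**Routing.** Each customer draws a list of $d$ servers, independently and uniformly. It joins the first server on the list whose current queue is shortest. The list is in random order, so this is the usual random tie-breaking. We call it the *shortest-queue rule*.

Let $\mathcal B_N$ be the set of all such models.

**Lemma 1.** *Every model in $\mathcal B_N$ has a unique stationary distribution, and its mean queue length is finite.*

**Proof.** Let $Q_i$ be the queue length at server $i$, and let $V_i$ be its expected remaining work given the state. Then $|V_i-Q_i|$ is bounded. Let $J$ be the MAP phase, let $e$ be the vector of ones, and put $\lambda=De$. Solve $(C+D)u=\rho e-\lambda/N$.

If $\pi_i$ is the probability that an arrival joins server $i$, the drift of $V_i+u(J)$ is
$$\lambda(J)(\pi_i-1/N)+\rho-\mathbf 1\{Q_i>0\}.$$
The chosen queue is no longer than the first on the list, so $\sum_i(\pi_i-1/N)Q_i\le0$. Jumps and rates are bounded. Hence $\sum_i(V_i+u(J))^2$ has drift at most $-2(1-\rho)\sum_iQ_i+O(1)$. The empty states communicate and can be reached from every state, so Foster's criterion gives both claims. ∎

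### 2.2 General $d$-choice systems

Label the customers by the integers so that their arrival times satisfy $\cdots<t_0\le0<t_1<\cdots$. Customer $n$ draws a list $\xi_n$ and joins a server $I_n$ on that list. It starts service at time $B_n$, as determined by the first-come-first-served discipline, and has service time $S_n>0$. Let $\mathcal F_n$ be generated by *all* arrival times and by $(\xi_m,I_m,S_m,B_m)$ for $m\le n$.

We call this a *$d$-choice system* if:

1. The arrival times, marked by $(\xi_n,I_n,S_n,B_n-t_n)$, form a stationary point process of rate $N\rho$.
2. The list $\xi_n$ is uniform on $\{1,\dots,N\}^d$ and independent of $\mathcal F_{n-1}$.
3. The service time $S_n$ has a distribution $G$ of mean one and is independent of $\mathcal F_{n-1}\vee\sigma(\xi_n,I_n)$.

Thus the choice may use workloads, the whole history, and even future arrival times. It may not use the size of the arriving customer. The stationary version of a model in $\mathcal B_N$ is a $d$-choice system, because lists and service times are drawn independently of the input and of earlier customers.

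Let $W_n=B_n-t_n$. Let $W_n^-\le W_n$ be the smallest workload on the list of customer $n$, and put $B_n^-=t_n+W_n^-$. We write $W,W^-,S$ for these quantities for a typical customer. We use Campbell's formula [2] repeatedly: for $f\ge0$,
$$E\sum_n f(t_n,\text{mark}_n)=N\rho\int_{\mathbb R}Ef(t,\text{typical mark})\,dt .$$
In particular, the mean number of customers per server is
$$EQ=\rho\,(1+EW).\tag{1}$$

## 3 A Lower Bound for All Inputs

We first introduce the function that describes the bound, and then state the bound.

For a service distribution $G$ with tail $\bar G$, consider the equation
$$H(x)=\rho\int_0^\infty\bar G(u)\,H(x-u)^d\,du\quad(x\ge0),\qquad H(x)=1\quad(x<0).\tag{2}$$
By [8, Theorem 4.1], this is the equation for the limiting workload tail under LL($d$) with Poisson input. The corresponding waiting time has tail $H^d$. Our proofs use only the following elementary facts.

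**Lemma 2.** *If $G$ has mean one and finite variance, then (2) has a unique solution $H_G$ with values in $[0,1]$. On $[0,\infty)$ it is continuous, nonincreasing, positive and integrable, and $H_G(0)=\rho$.*

**Proof.** The right side of (2) is monotone in $H$, is at most $\rho$, and is nonincreasing in $x$ when $H$ is. Iteration from $H=0$ on $[0,\infty)$ therefore gives a nonincreasing solution. Gronwall's inequality gives uniqueness.

The right side is the convolution of an integrable function with a bounded one, so it is continuous. It equals $\rho$ at $0$, and it would be positive at a first zero of $H$, so there is no zero. Finally, $H^d\le\rho^{d-1}H$ on $[0,\infty)$, which gives
$$\int_0^aH\le\tfrac12\rho\,ES^2+\rho^d\int_0^aH\qquad\text{for every }a>0 .$$
Hence $H$ is integrable. ∎

Write $H_*$ for the solution when the service time is the constant $1$, and define $w_*$ by
$$H_*(x)=\rho\int_{x-1}^xH_*(u)^d\,du\quad(x\ge0),\qquad w_*=\int_0^\infty H_*(x)^d\,dx .\tag{3}$$
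Differentiating (3), and summing it over the integers, gives
$$H_*'(x)=\rho\big(H_*(x)^d-H_*(x-1)^d\big)\quad(x>0,\ x\ne1),\qquad \sum_{k\ge0}H_*(k)=\rho\,(1+w_*).\tag{4}$$
The delay equation in (4) appears in [8, Theorem 6.3].

The next theorem bounds the whole waiting-time distribution, in the sense of the increasing convex order.

**Theorem 1.** *Consider a $d$-choice system with $N\ge2d$. Let $H=H_*$; if $G$ has finite variance, one may instead take $H=H_G$. Put $q=\exp\big(-2\rho d\int_0^\infty H^{d-1}\big)>0$. Then*
$$E(W-y)^+\ \ge\ \int_y^\infty H(x)^d\,dx-\frac1{qN}\qquad\text{for all }y\ge0 .$$
*In particular $EW\ge w_*-K/N$, where $K$ depends only on $\rho$ and $d$.*

**Proof.** See Appendix A. ∎

**Remark 1.** With $H=H_G$, Theorem 1 is a large-system form of Ross's inequality for LL($d$). For each service distribution with finite variance, no stationary input improves on the Poisson limit by more than $O(1/N)$. So the most that any input can do for the shortest-queue rule is to make up for its ignorance of workloads.

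## 4 Supermarket Models That Approach the Bound

We now construct models in $\mathcal B_N$ whose mean waiting time tends to $w_*$.

The idea is as follows. Suppose that service times equal one and that customers arrive in instantaneous bursts at integer times, being routed one after another. Then every workload seen by an arrival is an integer and equals the queue length. The shortest-queue rule therefore coincides with LL($d$). Observing a queue at multiples of a constant service time is an old device, due to Crommelin [5].

To realize this with an MMPP, fix $m\ge1$ and put $\delta=m^{-1/3}$. The model $\mathcal M_{N,m}$ has Erlang service of order $m$ and mean one. Its environment moves cyclically through $2m$ states.

- **Off states.** Each of the first $m$ states is left at rate $m/(1+\delta)$, and there are no arrivals.
- **On states.** Each of the last $m$ states is left at rate $m/\delta$, and customers arrive at rate $N\rho(1+2\delta)/\delta$.

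The mean arrival rate is $N\rho$. For fixed $m$, this input has exactly the scaled form used in [11].

**Theorem 2.** *The mean waiting time in $\mathcal M_{N,m}$ tends to $w_*$ as $N$ and $m$ both tend to infinity, at any relative speed.*

**Proof.** See Appendix B. ∎

Theorems 1 and 2, with (1) and (4), answer our question.

**Corollary 1.** *For every $d\ge2$ and $\rho\in(0,1)$,*
$$\lim_{N\to\infty}\ \inf_{\mathcal B_N}EW=w_*,\qquad \lim_{N\to\infty}\ \inf_{\mathcal B_N}EQ=\sum_{k\ge0}H_*(k).$$

## 5 The Form of Near-Optimal Models

This section shows that the construction of Section 4 is essentially the only one, and then draws the consequence for Poisson input.

Let $A_N=N^{-1}\sum_n\delta_{t_n}$ be the normalized arrival measure, where $\delta_t$ is the unit mass at $t$.

**Theorem 3.** *Consider a sequence of $d$-choice systems with $N\to\infty$ and $EW\to w_*$.*

*(a) For any choice rules,*
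$$E|S-1|\to0,\qquad E\big|A_N(0,1]-\rho\big|\to0,\qquad E(W-W^-)\to0 .$$

*(b) If the systems use the shortest-queue rule, then $A_N$ converges in distribution, in the vague topology, to*
$$\rho\sum_{k\in\mathbb Z}\delta_{U+k},\qquad U\text{ uniform on }[0,1).$$

**Proof.** See Appendix C. ∎

Define the least mean waiting time available with Poisson input by
$$w_{\rm P}=\liminf_{N\to\infty}\ \inf\{EW:\ \text{models in }\mathcal B_N\text{ with Poisson input}\}.$$

**Corollary 2.** *For every $d\ge2$ and $\rho\in(0,1)$ we have $w_{\rm P}>w_*$. Consequently there are $m$ and $c>0$ with the following property. For all large $N$, the mean waiting time in $\mathcal M_{N,m}$ is smaller by at least $c$ than that in every model of $\mathcal B_N$ with Poisson input.*

**Proof.** Theorem 1 gives $w_{\rm P}\ge w_*$. If equality held, some sequence of Poisson models would satisfy the hypothesis of Theorem 3(b). This is impossible, since for Poisson input $A_N$ converges to $\rho$ times Lebesgue measure.

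Now put $c=\min(w_{\rm P}-w_*,1)/3$. By Theorem 2, there is an $m$ such that $\mathcal M_{N,m}$ has $EW<w_*+c$ for all large $N$. For large $N$, every Poisson model has $EW>w_*+2c$. ∎

**Remark 2.** The comparison includes the Poisson model with the same Erlang service, so Ross's inequality fails for the shortest-queue rule at every load. It also includes the Poisson model with exponential service, whose limiting mean queue length is $\sum_{k\ge1}\rho^{(d^k-1)/(d-1)}$. This is the value that [11] assigns to all block-structured models. It is therefore not even a lower bound.

## 6 Performance Comparison

We give explicit estimates of $w_*$ and $w_{\rm P}$, and use them to measure the gain from bursts.

**Theorem 4.** *For every $d\ge2$ and $\rho\in(0,1)$,*
$$\frac1\rho\int_0^\rho\frac{u^d}{1-u^d}\,du\ \le\ w_*\ \le\ \frac{\rho^d}{(d+1)(1-\rho^d)^d},\qquad\qquad w_{\rm P}\ \ge\ \frac{\rho^d}{2\,(1+(2d-1)\rho^d)} .$$

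**Proof.** *Bounds on $w_*$.* By (4), $-H_*'\le\rho(1-H_*^d)$. Hence
$$\rho w_*\ge\int_0^\infty\frac{H_*^d}{1-H_*^d}\,(-H_*')\,dx=\int_0^\rho\frac{u^d}{1-u^d}\,du .$$
By (3), for $x\ge0$,
$$H_*(x)\le\rho(1-x)^++\rho^d\int_{(x-1)^+}^xH_* .$$
Taking norms in $L^d[0,\infty)$ gives $\|H_*\|_d\le\rho(d+1)^{-1/d}+\rho^d\|H_*\|_d$. Since $w_*=\|H_*\|_d^d$, the upper bound follows.

*Bound on $w_{\rm P}$.* Consider a stationary Poisson model at time $0$. Let $X$ be the number of waiting customers per server, so that $EX=\rho EW$. Let $p$ be the fraction of servers holding exactly one customer.

The number of customers present is at most $N(p+2X)$. It is at least $\#\{n:t_n\le0<t_n+S_n\}$, which is Poisson with mean $N\rho$. Therefore
$$E(\rho-p)^+\le N^{-1/2}+2\rho EW .$$

Let $R_i$ be the residual service time at server $i$, and put $r=N^{-1}\sum_{i:Q_i=1}\min(R_i,1)$. Then $r\le p$. If the sum is taken over all busy servers instead, its mean is $\rho E\int_0^S\min(u,1)\,du$, which is at least $\rho/2$ by Jensen's inequality. At most $NX$ servers hold two or more customers, so
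$$Er\ge\rho/2-\rho EW .$$

An arrival whose listed queues all have length one joins the first of them. Poisson arrivals see time averages, so $EW\ge E(p^{d-1}r)$. Since $r\le p$,
$$p^{d-1}r\ge\rho^{d-1}r-(d-1)\rho^{d-1}(\rho-p)^+ .$$
Combining these estimates gives
$$EW\ge\tfrac12\rho^d-(2d-1)\rho^dEW-(d-1)N^{-1/2},$$
uniformly in the service distribution. Let $N\to\infty$. ∎

**Example 1 (two choices).** For $d=2$, Theorems 1 and 4 and equation (1) give
$$EQ\ge\operatorname{artanh}\rho-O(1/N)$$
in every $2$-choice system, whatever its input, service distribution and rule.

**Example 2 (the gain from bursts).** Theorem 4 gives
$$\frac{w_{\rm P}}{w_*}\ \ge\ \frac{d+1}2\cdot\frac{(1-\rho^d)^d}{1+(2d-1)\rho^d}.$$
The last fraction tends to one when $d\rho^d\to0$. This covers light traffic for fixed $d$, and large $d$ at any fixed load. In particular, at every load the gain is unbounded as $d$ grows.

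## 7 Concluding Remarks

For fixed $d\ge2$ and $\rho<1$, the least mean waiting time of a block-structured supermarket model tends to $w_*$ as $N\to\infty$. Approaching this value requires nearly constant service times and an input made of sharp, evenly spaced bursts. Such an input is useful because it synchronizes the servers, so that queue lengths reveal workloads.

The following questions are not settled here:

- Is Poisson input optimal among MMPPs for the shortest-queue rule when service is exponential? Theorem 1 gives only the smaller LL($d$) value as a bound.
- What is the best input for a prescribed non-constant service distribution, or under a bound on the peak arrival rate?
- What is the exact minimum for fixed $N$, and what happens when $d$ or $\rho$ varies with $N$?

## Appendix A: Proof of Theorem 1

We may assume $EW<\infty$. The proof also yields the sharper estimate (13), which Appendix C uses.

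**Step one: counting customers backwards.** For $j\ge0$ and $y\in\mathbb R$, put
$$\Gamma_j(y)=\frac1N\sum_{n\le-j}P(B_n>y),\qquad Y_j(y)=\frac1N\,\#\{n\le-j:\ B_n\le y<B_n+S_n\}.$$
Campbell's formula gives
$$\Gamma_0(y)=\rho\,E(W-y)^+\qquad(y\in\mathbb R).\tag{5}$$
So $\Gamma_j(y)$ is finite, and it tends to $0$ as $j\to\infty$. By condition 3, $S_n$ is independent of $B_n$. Hence
$$EY_j(y)=E\,\Gamma_j(y-S)-\Gamma_j(y).\tag{6}$$

The variable $Y_{j+1}(y)$ is the fraction of servers that, at time $y$, are serving a customer who arrived before customer $-j$. This set of servers is $\mathcal F_{-j-1}$-measurable. If the list of customer $-j$ lies inside it, then $B_{-j}^->y$. By condition 2,
$$N\big(\Gamma_j(y)-\Gamma_{j+1}(y)\big)=P(B_{-j}>y)\ \ge\ P(B_{-j}^-\le y<B_{-j})+E\,Y_{j+1}(y)^d .\tag{7}$$

**Step two: the comparison function.** Let $\tilde S=1$ if $H=H_*$, and let $\tilde S$ have distribution $G$ if $H=H_G$. Put
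$$g(x)=\rho\int_x^\infty H(u)^d\,du,\qquad \kappa(x)=Eg(x-S)-Eg(x-\tilde S).$$
The function $g$ is convex, so $\kappa\ge0$ in both cases. Also $g(x)=g(0)-\rho x$ for $x\le0$. Equation (2) says that
$$Eg(x-\tilde S)-g(x)=H(x)\qquad(x\ge0).\tag{8}$$

Let $h=1/(N\rho)$, and for given $y$ write $x_j=y+jh$. Define
$$Z_j(y)=g(x_j)-\Gamma_j(y),\qquad M=\sup_{j\ge0,\ y\in\mathbb R}Z_j(y).$$
If $x_j<0$, then $y<0$, and (5) gives
$$\Gamma_j(y)\ge\Gamma_0(y)-j/N=\Gamma_0(0)-\rho x_j .$$
So in this case $Z_j(y)\le Z_0(0)$. Hence $M$ is already the supremum over the pairs with $x_j\ge0$, and $M\le g(0)<\infty$. For each $y$ we have $Z_j(y)\to0$ as $j\to\infty$, so $M\ge0$.

**Step three: a maximum principle.** Fix $y$, and consider indices $j$ with $x_j\ge0$. Put $a_j=H(x_j)$ and $\beta_j=d\,a_j^{d-1}$. Since $H$ is nonincreasing,
$$N\big(g(x_j)-g(x_{j+1})\big)\le a_j^d .\tag{9}$$
By (6) and (8),
$$a_{j+1}-EY_{j+1}(y)=EZ_{j+1}(y-S)-Z_{j+1}(y)-\kappa(x_{j+1})\le M-Z_{j+1}(y)-\kappa(x_{j+1}).\tag{10}$$
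For $Y\ge0$ and $a>0$ we have $Y^d\ge a^d+da^{d-1}(Y-a)+a^{d-2}(Y-a)^2$. Apply this in (7) with $a=a_{j+1}$, and use (9) and (10). The result is
$$N\big(Z_j(y)-Z_{j+1}(y)\big)\le a_j^d-a_{j+1}^d+\beta_{j+1}\big(M-Z_{j+1}(y)\big)-\mathcal R_j(y),$$
where
$$\mathcal R_j(y)=P(B_{-j}^-\le y<B_{-j})+a_{j+1}^{d-2}\,E\big(Y_{j+1}(y)-a_{j+1}\big)^2+\beta_{j+1}\kappa(x_{j+1}).\tag{11}$$
All three terms in (11) are nonnegative. With $v_j=M-Z_j(y)\ge0$, the inequality reads
$$v_j\ge\Big(1-\frac{\beta_{j+1}}N\Big)v_{j+1}-\frac{a_j^d-a_{j+1}^d}N+\frac{\mathcal R_j(y)}N .$$

Since $N\ge2d$, each $\beta_i/N$ is at most $1/2$. Moreover,
$$\sum_{i>j}\frac{\beta_i}N\le\rho d\int_0^\infty H^{d-1}.$$
As $1-t\ge e^{-2t}$ on $[0,1/2]$, every partial product of the factors $1-\beta_i/N$, $i>j$, lies in $[q,1]$. Iterate the recursion, using $v_i\to M$ and $a_j^d\le\rho$. This gives
$$M-Z_j(y)\ \ge\ qM-\frac\rho N+\frac qN\sum_{i\ge j}\mathcal R_i(y)\qquad\text{whenever }x_j\ge0 .\tag{12}$$

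The infimum of the left side over these pairs $(j,y)$ is zero. Therefore $M\le\rho/(qN)$. By (5), the inequality $Z_0(y)\le M$ is the assertion of the theorem.

Finally, take $j=y=0$ in (12) and insert the bound on $M$. We obtain
$$\frac qN\sum_{j\ge0}\mathcal R_j(0)\ \le\ \rho\Big(EW-\int_0^\infty H^d+\frac1{qN}\Big).\tag{13}$$
∎

## Appendix B: Proof of Theorem 2

By Theorem 1, (1) and (4), it suffices to prove $\limsup EQ\le\sum_{k\ge0}H_*(k)$.

A *cycle* is an off period, of length $T_{\rm off}$, followed by an on period, of length $T_{\rm on}$. Given $T_{\rm on}$, the number of arrivals in the cycle is Poisson with mean $N\Lambda$, where
$$\Lambda=\rho(1+2\delta)\,T_{\rm on}/\delta .$$
The variable $T_{\rm on}/\delta$ is Erlang of order $m$ and mean one, so $\Lambda\to\rho$ in probability.

By Lemma 1, the chain observed at the ends of cycles has a stationary law. Under this law, let $s_k$ be the fraction of servers with at least $k$ customers, and let $s_k'$ be the same fraction one cycle later. Write $|s|=\sum_{k\ge1}s_k$.

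**Step one: a uniform tail bound.** A residual service time is stochastically at most a full one, and it is independent of $T_{\rm off}$. The difference $T_{\rm off}-S$ has mean $\delta$ and variance at most $5/m=5\delta^3$. By Chebyshev's inequality, a busy server completes no service during the off period with probability at most $5\delta$.

Fix $z>1$ with $e^{(z-1)\rho}<z$, and let $F=N^{-1}\sum_iz^{Q_i}$. After the off period, the conditional mean of $F$ is at most $(z^{-1}+5\delta)F+1$. An arrival joins a queue no longer than the first on its list, so it raises $F$ by at most $(z-1)F/N$ in conditional mean. Departures lower $F$. Hence the value $F'$ one cycle later satisfies
$$E(F'\mid\text{state})\le Ee^{(z-1)\Lambda}\,\big((z^{-1}+5\delta)F+1\big).$$
As $m\to\infty$, the coefficient of $F$ tends to $e^{(z-1)\rho}/z<1$. So there is a constant $K_1$ such that, for all large $m$ and all $N$,
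$$Es_k\le K_1z^{-k}\qquad(k\ge1).\tag{14}$$

**Step two: the limiting cycle.** For a nonincreasing sequence $v$ in $[0,1]$, let $\Phi(v)=u(\rho)$, where
$$\dot u_k=u_{k-1}^d-u_k^d\quad(k\ge1),\qquad u_0=1,\qquad u_k(0)=v_k .\tag{15}$$
Put $\mathcal T(s)=\Phi(s_2,s_3,\dots)$.

The system (15) is triangular. By comparison and uniqueness for scalar equations, $\Phi_k(v)$ is a nondecreasing Lipschitz function of $v_1,\dots,v_k$, and it is strictly increasing in $v_k$. Summing (15) over $k$ gives
$$|\mathcal T(s)|\le|s|-s_1+\rho .\tag{16}$$
By (4), the functions $u_k(\tau)=H_*(k-\tau/\rho)$, $k\ge1$, solve (15) on $[0,\rho]$. Therefore $s_k^*=H_*(k-1)$ defines a fixed point of $\mathcal T$, with $s_1^*=\rho$.

We claim that, for each $k$,
$$\big(s_k'-\mathcal T_k(s)\big)^+\to0\quad\text{in probability.}\tag{17}$$
Let $\tilde s$ be the vector of fractions at the end of the off period. Let $\zeta$ be the fraction of servers that were busy at its start and completed no service during it. Then $\tilde s_k\le s_{k+1}+\zeta$ for all $k$, and $E\zeta\le5\delta$.

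During the on period, compare the system with one that starts from $\tilde s$ and has no departures. We use the rank coupling of Azar et al. [1]. Let $n_k$ be the number of servers with at least $k$ customers, so $n_0=N$. Each arrival draws the maximum $R$ of $d$ uniform variables on $\{1,\dots,N\}$, and increases the count $n_k$ for which $n_k<R\le n_{k-1}$. Using the same $R$ in both systems preserves the coordinatewise order of the counts. Departures from the smaller system also preserve it.

Without departures, the first $k$ fractions form a closed Markov chain with jumps of size $1/N$ and drift (15), run for time $\Lambda$. By Doob's and Gronwall's inequalities, as in [6, Chapter 11], the $k$th fraction ends within $o(1)$ of $\Phi_k(\tilde s)$ in probability, uniformly in $\tilde s$. Also $\Phi_k(\tilde s)\le\mathcal T_k(s)+O(\zeta)$. This proves (17).

**Step three: identifying the limit.** By compactness in the product topology, pass to a subsequence along which $(s,s')$ converges in distribution. Keep the same notation for the limit. Then $s$ and $s'$ have the same law, $E|s|<\infty$ by (14), and $s'\le\mathcal T(s)$ almost surely by (17).

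Put $b=s\vee s^*$ and $b'=s'\vee s^*$, coordinatewise. These also have the same law, and $b'\le\mathcal T(b)$ by monotonicity. By (16),
$$E|b|=E|b'|\le E|\mathcal T(b)|\le E|b|-Eb_1+\rho .$$
Since $b_1\ge\rho$, equality holds throughout. Thus $b_1=s_1^*$ and $b'=\mathcal T(b)$ almost surely.

Suppose that $b_j=s_j^*$ almost surely for all $j\le k$. Then $b_k'=s_k^*$ as well, so
$$\Phi_k(s_2^*,\dots,s_k^*,b_{k+1})=s_k^*=\Phi_k(s_2^*,\dots,s_k^*,s_{k+1}^*).$$
Strict monotonicity gives $b_{k+1}=s_{k+1}^*$. By induction $b=s^*$, that is, $s\le s^*$. Together with (14), this shows that $\limsup E|s|\le|s^*|$ in the original sequence.

**Step four: time averages.** During the off period, the number of customers is at most its value at the start of the cycle. During the on period, it exceeds that value by at most the number of arrivals in the cycle. The two durations are independent of the starting state. Averaging over a cycle gives
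$$EQ\le E|s|+\frac{E(T_{\rm on}\Lambda)}{1+2\delta}=E|s|+O(\delta).$$
Hence $\limsup EQ\le|s^*|=\sum_{k\ge0}H_*(k)$. ∎

## Appendix C: Proof of Theorem 3

Use the notation of Appendix A with $H=H_*$ and $y=0$. By (13), each of the three terms in (11), summed over $j$ and divided by $N$, tends to zero.

### C.1 Part (a)

**Step one: routing.** By Campbell's formula, the first of these sums equals $\rho E(W-W^-)$. Hence $E(W-W^-)\to0$.

**Step two: service times.** For every real $t$,
$$g(t)\ge g(0)-\rho t+\rho(1-\rho^d)\,t^+,$$
with equality for $t\le0$. Therefore $\kappa(x)\ge\rho(1-\rho^d)E(x-S)^+$ for $0\le x\le1$. Since $H_*(1)>0$, the third sum shows that $E(x-S)^+\to0$ for each $x<1$. Hence
$$E|S-1|=2E(1-S)^+\to0 .$$

**Step three: busy servers and waiting customers.** As $H_*$ is positive, the second sum and the Cauchy–Schwarz inequality give, for each fixed $a>0$,
$$h\sum_{1\le j\le a/h}E\big|Y_j(0)-H_*(jh)\big|\to0 .\tag{18}$$
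We have $|Y_0(0)-Y_j(0)|\le\rho jh$ and $|\rho-H_*(jh)|\le\rho jh$. Average over $j\le a/h$, and then let $a\downarrow0$. This gives
$$E|Y_0(0)-\rho|\to0 .\tag{19}$$
Here $Y_0(0)$ is the fraction of servers that are busy at time $0$.

Let $X(t)$ be the number of waiting customers per server at time $t$. Let $\chi_j$ indicate that the list of customer $-j$ lies inside the set of servers counted by $Y_{j+1}(0)$. Then
$$X(0)\ge N^{-1}\sum_{0\le j<\lfloor a/h\rfloor}\chi_j .$$
In order of arrival, the variables $\chi_j-Y_{j+1}(0)^d$ are bounded martingale differences. With (18), this shows that the right side converges in $L^1$ to $\rho\int_0^aH_*^d$. Since $a$ is arbitrary, $E(\rho w_*-X(0))^+\to0$. Also $EX(0)=\rho EW\to\rho w_*$. Hence
$$E|X(0)-\rho w_*|\to0 .\tag{20}$$

**Step four: arrivals.** The number of service starts in $(0,1]$, divided by $N$, equals $A_N(0,1]+X(0)-X(1)$. Compare it with the fraction of servers busy at time $1$. A customer contributes to exactly one of these two counts only if $1-B_n$ lies between $S_n$ and $1$. By Campbell's formula, the two quantities differ in $L^1$ by at most $\rho E|S-1|$. Stationarity, (19) and (20) now give $E|A_N(0,1]-\rho|\to0$.

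### C.2 Part (b)

**Step one: arrivals at separated times cause routing errors.** Fix two intervals $J_1,J_2\subset(0,3/4)$, with $J_2$ to the right of $J_1$ at distance $\eta>0$. We claim that
$$A_N(J_1)\,A_N(J_2)\to0\quad\text{in probability.}\tag{21}$$

Let $\mathcal E$ be the event that $A_N(0,1]\le1$ and at least $N(1-\rho)/2$ servers are idle at time $0$. It belongs to $\mathcal F_0$, and $P(\mathcal E)\to1$ by part (a) and (19). Condition on $\mathcal F_0$ and work on $\mathcal E$. The lists and service times of customers $1,2,\dots$ are then independent, with their original distributions.

Choose customers $n_1<n_2<\dots<n_d<n$, where the first arrives in $J_1$ and all the others arrive in $J_2$. Choose also distinct servers $i_1,\dots,i_d$ that are idle at time $0$. Consider the event that:

- for each $r$, the list of customer $n_r$ begins with $i_r$, and $S_{n_r}>3/4$;
- no other customer among $1,\dots,n-1$ lists any of $i_1,\dots,i_d$;
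- the list of customer $n$ is $(i_d,\dots,i_1)$.

For fixed $n$, different choices give disjoint events. Since $n\le N$, each event has conditional probability at least
$$N^{-2d}\,\bar G(3/4)^d\,(1-d/N)^{dN}.$$
By part (a), $\bar G(3/4)\to1$. Summing over the choices of servers therefore gives at least $cN^{-d}$ for large $N$, where $c>0$ depends only on $\rho$ and $d$.

On this event, customer $n_r$ joins the idle server $i_r$ and is still in service at time $t_n$. Customer $n$ thus sees $d$ queues of length one, and it joins $i_d$. Hence
$$W_n-W_n^-\ge(t_{n_d}+S_{n_d})-(t_{n_1}+S_{n_1}).$$
Given the event, the two service times have the same law. So the conditional mean of the right side is at least $\eta$.

Sum over the choices of customers and apply Campbell's formula:
$$\tfrac34\,\rho\,E(W-W^-)\ \ge\ c\,\eta\,E\left[\mathbf 1_{\mathcal E}\,A_N(J_1)\,N^{-d}\binom{NA_N(J_2)}{d}\right].$$
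The left side tends to zero by part (a). This proves (21).

**Step two: the limit measure.** The random measures $A_N$ all have mean measure $\rho\,dt$, so they are tight in the vague topology. Let $A$ be a subsequential limit. It is stationary, so it has no fixed atoms. The masses of finitely many fixed bounded intervals therefore converge jointly in distribution.

By part (a), almost surely $A(t,t+1]=\rho$ for all rational $t$, and hence for all $t$. So $A$ is periodic with period one and has mass $\rho$ per period.

Apply (21) to all pairs of intervals with rational endpoints, and use stationarity. Almost surely, any two distinct points in the support of $A$ are then at least $3/4$ apart. Two distinct translates of $\mathbb Z$ contain points at distance at most $1/2$, so the support is a single translate of $\mathbb Z$. Thus $A=\rho\sum_k\delta_{U+k}$ for some $U\in[0,1)$, and stationarity makes $U$ uniform. Every subsequential limit has this law, which proves (b). ∎
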